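# The Minimax Regret of a Given Adversarial MDP: A Formula for Short Horizons and Hardness for Long Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic tabular Markov decision processes (MDPs) with a known transition kernel $P$, adaptively chosen losses, and bandit feedback. With horizon $H$, $S$ states, $A$ actions, and $T$ episodes, policy optimization with regularized $Q$-functions has regret $\widetilde O(\sqrt{HS(H+A)T})$. We ask how far this can be improved on a given kernel. Let $\mathsf C(P)=\max_\pi\sum_{s,a}\sqrt{q^\pi(s,a)}$, where $q^\pi$ is the occupancy measure. We prove that, for every $P$ and $T\ge(SA/H)^2$, the minimax regret lies between $\mathsf C(P)\sqrt{T/(1+H/A)}$ and $\mathsf C(P)\sqrt{T\log(SA)}$, up to universal constants. When $H\lesssim A$, this determines the regret of every MDP up to a factor $\sqrt{\log(SA)}$. The factor $\sqrt{1+H/A}$ is sharp: on an optimal stopping problem, regularized $Q$-functions attain the lower bound up to a logarithmic factor. For long horizons no efficiently computable formula exists unless P = NP, since with two actions the minimax regret is NP-hard to approximate within $H^{1/6-\varepsilon}$.

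## 1 Introduction

We study lower bounds for online learning in episodic tabular MDPs with known transitions. An adversary sets the losses of each episode, and the learner sees only those on its own trajectory. Performance is measured by the regret against the best policy in hindsight.

Global optimization over occupancy measures has regret $\widetilde O(\sqrt{HSAT})$, which is optimal in the worst case (Zimin and Neu, 2013). Li and Tsuchiya (2026a) showed that policy optimization with regularized $Q$-functions has regret $\widetilde O(\sqrt{HS(H+A)T})$. Their bound exceeds the worst-case rate by $\sqrt{1+H/A}$, so it is optimal when $H\lesssim A$.

These optimality claims rest on a lower bound for one specially built kernel. The learner, however, knows its own kernel and may tailor its algorithm to it. The worst-case lower bound does not limit what such tailoring can gain.

> *How far can these regret bounds be improved on a given MDP?*

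### 1.1 Contributions of this paper

Let $\mathsf R_T(P)$ be the minimax expected regret on the kernel $P$. We prove that every kernel satisfies, for $T\ge(SA/H)^2$,

$$\frac{\mathsf C(P)\sqrt T}{\sqrt{1+H/A}}\lesssim\mathsf R_T(P)\lesssim\mathsf C(P)\sqrt{T\log(SA)},\qquad \mathsf C(P)=\max_\pi\sum_{s,a}\sqrt{q^\pi(s,a)}\tag{1}$$

(Theorems 5.2 and 5.3). The lower bound has no logarithmic loss and makes no assumption on the transitions. When $H\lesssim A$, the bound of Li and Tsuchiya can therefore be improved on $P$ by the factor $\sqrt{HSA}/\mathsf C(P)$ and no more, up to logarithms.

Two constructions show that the condition $H\lesssim A$ marks a real change in the problem. The first is an MDP on which policy optimization with regularized $Q$-functions attains the left side of (1), up to a logarithmic factor (Theorem 6.1). So $\sqrt{1+H/A}$, the factor by which the bound of Li and Tsuchiya trails global optimization, is also the largest factor by which any algorithm can beat the global optimization bound in (1).

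The second construction maps a graph $G$ on $n$ vertices to a two-action MDP with minimax regret $\widetilde\Theta(n^6\sqrt{\alpha(G)T})$, where $\alpha(G)$ is the independence number (Theorem 6.2). It follows that the minimax regret of a known tabular MDP is NP-hard to approximate within $H^{1/6-\varepsilon}$ (Corollary 6.3).

**Table 1.** Regret under known transitions and bandit feedback, up to logarithmic factors.

| Reference | Kernel | Lower bound | Upper bound |
|---|---|---|---|
| Zimin and Neu (2013) | worst case | $\sqrt{HSAT}$ | $\sqrt{HSAT}$ |
| Li and Tsuchiya (2026a) | worst case | — | $\sqrt{HS(H+A)T}$ |
| **This work** | every $P$ | $\mathsf C(P)\sqrt{T/(1+H/A)}$ | $\mathsf C(P)\sqrt T$ |
| **This work** | stopping MDP, $\mathsf C\asymp\sqrt{S(H+A)}$ | $\sqrt{SAT}$ | $\sqrt{SAT}$ |
| **This work** | MDP of a graph $G$ | $n^6\sqrt{\alpha(G)T}$ | $n^6\sqrt{\alpha(G)T}$ |

The usual lower-bound argument hides an independent small bias at each state-action pair. This fails on a general kernel, because the learner may steer into a small part of the MDP, learn it well, and lose nothing by ignoring the rest. Our adversary removes each bias after a set number of visits. We derive these budgets from a concave program, whose optimality condition prevents any policy from exhausting many of them. The comparator responds only to the part of each bias that the learner has not inferred. Its conditional mean occupancy is then fixed, so the learner cannot target the states it will use.

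## 2 Related work

**Adversarial MDPs.** The worst-case lower bound for known transitions comes from online combinatorial optimization (Audibert et al., 2014; Zimin and Neu, 2013). Luo et al. (2021) obtained $\sqrt T$ regret by policy optimization, and Li and Tsuchiya (2026a) improved its horizon dependence. For unknown transitions, the worst-case rate $\widetilde\Theta(H\sqrt{SAT})$ was recently established (Li and Tsuchiya, 2026b; Zhang, 2026). All these lower bounds choose the kernel, as the shortest-path lower bound of Maiti et al. (2025) chooses the graph. We know of no earlier matching lower bound for an arbitrary given stochastic kernel.

**Techniques.** Sums of square roots of occupancies appear in upper bounds based on Tsallis entropy (Audibert et al., 2014; Jin and Luo, 2020), so the upper bound in (1) is the expected one. We prove it with standard tools: implicit exploration (Kocák et al., 2014; Neu, 2015) and a regularizer weighted according to the known structure, as in Fiegel et al. (2023). Our lower bound builds on Assouad's method. Switching off an arm's advantage after a fixed number of plays is used by Bacchiocchi et al. (2026) for $m$-set bandits. The new elements here are the budgets for a general kernel and the comparator.

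**Feedback graphs.** With an undirected feedback graph $G$, the minimax regret for large $T$ is $\widetilde\Theta(\sqrt{\alpha(G)T})$ (Mannor and Shamir, 2011). Overlapping outcome distributions are also known to share information between policies (Metelli et al., 2021; Eldowa et al., 2024). Our reduction uses such overlap to simulate a feedback graph. It must overcome two features of MDPs: the learner pays for every loss it observes, and every auxiliary state adds a decision of its own.

## 3 Preliminaries

We use the model of Li and Tsuchiya (2026a). The $S$ states lie in layers $0,\dots,H-1$, and layer $0$ contains only $s_0$. Every state has $A\ge2$ actions. The known kernel $P$ moves from each layer to the next, and from the last layer to a terminal state of value zero. We discard states that no policy reaches.

We write $e=(s,a)$ for a *pair*. A Markov policy $\pi$ visits $e$ with probability $q^\pi(e)$. These vectors form a polytope $\Omega$, and each has total mass $H$. We write $q(s)=\sum_aq(s,a)$, and $q(E)=\sum_{e\in E}q(e)$ for a set $E$ of pairs. The expected sum of $f$ under $\pi$ from state $s$ onward is $V^\pi(s;f)$.

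In episode $t$, the adversary picks losses $\ell_t(e)\in[0,1]$ using the history of earlier episodes. The learner picks a policy $\pi_t$, possibly at random, and observes its trajectory and the losses on it. With $q_t=q^{\pi_t}$, define

$$\operatorname{Reg}_T=\max_{u\in\Omega}\sum_{t=1}^T\langle q_t-u,\ell_t\rangle,\qquad \mathsf R_T(P)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E[\operatorname{Reg}_T].$$

Allowing the adversary to randomize does not change the supremum. Since $\operatorname{Reg}_T\le HT$, any nonnegative regret bound that holds with probability $1-1/(HT)$ is at least $\mathsf R_T(P)-1$.

**Additional notation.** The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide universal constants. We write $[n]=\{1,\dots,n\}$, and $\mathbb E_t$ for expectation given the past, $\ell_t$, and $\pi_t$.

## 4 Root coverage

We call $\mathsf C(P)$ the *root coverage* of $P$. It is the maximum of a concave function over $\Omega$, and Cauchy–Schwarz gives $\mathsf C(P)\le\sqrt{HSA}$. The lower bound uses a variant that discounts nearly deterministic decisions:

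$$\mathsf C_0(P)=\max_\pi\sum_{s,a}\sqrt{q^\pi(s,a)\,\bigl(1-\pi(a\mid s)\bigr)}\ \le\ \mathsf C(P).$$

We omit $P$ when it is clear.

### 4.1 Relation to the horizon

**Lemma 4.1.** $\mathsf C\le6\sqrt{1+H/A}\,\mathsf C_0$.

*Proof.* Let $\pi$ attain $\mathsf C$, and let $q'$ be the occupancy of $\pi'=(1-\frac1{2H})\pi+\frac1{2HA}$. Then $q'\ge(1-\frac1{2H})^Hq^\pi\ge q^\pi/2$. Let $a_s$ be a most likely action of $\pi'$ at $s$, and put

$$x_s=\sum_{a\ne a_s}\sqrt{q'(s,a)}\ \ge\ (A-1)\sqrt{\frac{q'(s)}{2HA}}\ \ge\ \sqrt{\frac{Aq'(s)}{8H}}.$$

Hence $\sum_a\sqrt{q'(s,a)}\le(1+\sqrt{8H/A})\,x_s$. Every $a\ne a_s$ has probability at most $1/2$, so $\sum_sx_s\le\sqrt2\,\mathsf C_0$. Therefore $\mathsf C\le2(1+\sqrt{8H/A})\,\mathsf C_0\le6\sqrt{1+H/A}\,\mathsf C_0$. ∎

### 4.2 Relation to exploration

**Lemma 4.2.**

1. The occupancy $q^\circ$ attaining $\mathsf C$ is positive, and $\sum_eu(e)/\sqrt{q^\circ(e)}\le\mathsf C$ for all $u\in\Omega$.
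2. Let $\pi$ attain $\mathsf C_0$, let $q=q^\pi$, and let $J=\{(s,a):\pi(a\mid s)\le1/2\}$. Then $q$ is positive, and
$$\sum_{e\in J}\sqrt{q(e)}\ge\frac{\mathsf C_0}2,\qquad \sum_{e\in J}\frac{u(e)}{\sqrt{q(e)}}\le2^{3/2}\mathsf C_0\quad\text{for all }u\in\Omega.$$

*Proof.* For $e=(s,a)$, write $x=q(s,a)$ and $y=\sum_{b\ne a}q(s,b)$. Both objectives have the form $f(q)=\sum_e\sqrt{v_e(q)}$, with $v_e=x$ in part 1 and $v_e=xy/(x+y)$ in part 2, where $0/0=0$. Each $v_e$ is coordinatewise nondecreasing and homogeneous of degree one.

Suppose $v_e(q)=0$ at a maximizer $q$. Mixing $q$ with weight $\lambda$ of the uniform policy's occupancy $\bar q$ gives value at least $\sqrt{1-\lambda}\,f(q)+\sqrt{\lambda v_e(\bar q)}$. This exceeds $f(q)$ for small $\lambda$, a contradiction. So $q$ is positive and $f$ is differentiable there. First-order optimality and Euler's identity give

$$\langle\nabla f(q),u\rangle\le\langle\nabla f(q),q\rangle=f(q)/2\qquad\text{for all }u\in\Omega.$$

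This proves part 1. In part 2, all partial derivatives are nonnegative, and

$$\partial_ef(q)\ge\frac{(1-\pi(a\mid s))^{3/2}}{2\sqrt{q(e)}},$$

which gives the second inequality. For the first, $v_e\le q(e)$ on $J$. A state has at most one pair $(s,a)\notin J$, and that pair satisfies $\sqrt{v_{s,a}}\le\sqrt y\le\sum_{b\ne a}\sqrt{q(s,b)}$. ∎

## 5 Main lower bound

### 5.1 Adversary design

We describe the adversary in enough generality to reuse it in Section 6.

**Definition 5.1.** A *hard family* consists of disjoint sets of pairs $E_1,\dots,E_k,F$, weights $w_i\in[1/T,1/25]$, a point $q\in\Omega$, and a continuous map $\xi\mapsto q^\xi$ from $[-2,2]^k$ to $\Omega$ with $q^\xi(F)=0$. Its *value* is $\Lambda=\sum_i|E_i|\sqrt{w_i}$. We require three conditions.

- **(a)** For every $i$, $q(E_i)\le3|E_i|w_i$.
- **(b)** Every policy $\pi$ satisfies
$$\sum_i\frac{|E_i|}{\sqrt{w_i}}\Pr\nolimits_\pi(\text{the trajectory meets }E_i)\le6\Lambda+\sqrt T\,q^\pi(F).$$
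- **(c)** If the coordinates of $\xi$ are independent with mean zero, then $\mathbb E[q^\xi]=q$ and $\mathbb E[\xi_i\,q^\xi(E_i)]\ge\frac18|E_i|w_i\,\mathbb E[\xi_i^2]$.

Given a hard family, set

$$\kappa=10^{-4},\qquad b_i=\lceil24Tw_i\rceil,\qquad \varepsilon_i=\frac{\kappa}{5\sqrt{Tw_i}}.$$

Then $b_i\le25Tw_i\le T$ and $\varepsilon_i\sqrt{b_i}\le\kappa$.

The adversary draws independent uniform signs $\sigma_i$. Given $\sigma$, it draws independent $X_{t,i}\in\{-1,1\}$ with mean $\varepsilon_i\sigma_i$. The set $E_i$ is *active* in episode $t$ if fewer than $b_i$ earlier trajectories met it. The losses are

$$\ell_t(e)=\begin{cases}(1-X_{t,i})/2&\text{if }e\in E_i\text{ and }E_i\text{ is active},\\ 1&\text{if }e\in F,\\ 1/2&\text{otherwise.}\end{cases}$$

### 5.2 Regret bounds

**Theorem 5.2.** For every kernel $P$ and every $T\ge(SA/H)^2$,

$$\mathsf R_T(P)\gtrsim\mathsf C_0(P)\sqrt T\gtrsim\frac{\mathsf C(P)\sqrt T}{\sqrt{1+H/A}}.$$

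**Theorem 5.3.** For every kernel $P$ and every $T$, we have $\mathsf R_T(P)\lesssim\mathsf C(P)\sqrt{T\log(SA)}$.

The bounds match up to $\sqrt{\log(SA)}$ when $H\lesssim A$, and for any horizon when $\mathsf C_0\asymp\mathsf C$. For example, if the uniform policy visits each state with probability $\gtrsim H/S$, then $\mathsf C_0\gtrsim\sqrt{HSA}$. Every such MDP is as hard as the worst case. Theorem 5.3 is proved in Appendix A.

### 5.3 Regret analysis

Fix a learner, and let $\mathcal H$ consist of its internal randomness and all its observations. Among the episodes in which $E_i$ is active, let $N_i$ count those whose trajectory meets $E_i$, and let $U_i$ count the others. Let $O_i$ be the sum of $X_{t,i}$ over the first kind. All three are $\mathcal H$-measurable. Either $N_i=b_i$ or $U_i=T-N_i$, so

$$U_i\ge T(1-N_i/b_i).\tag{2}$$

**Lemma 5.4 (Posterior of the signs).** Given $\mathcal H$, the signs are independent, and their means $m_i=\mathbb E[\sigma_i\mid\mathcal H]$ satisfy $\mathbb E|m_i|\le4\kappa$. Given $(\mathcal H,\sigma)$, each unobserved $X_{t,i}$ has mean $\varepsilon_i\sigma_i$.

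*Proof.* The likelihood of a history is a factor free of $\sigma$ times $\prod(1+\varepsilon_i\sigma_iX_{t,i})/2$, where the product runs over the observed $(t,i)$. The history places no condition on the other $X_{t,i}$. This gives the independence, the last claim, and

$$|m_i|=\bigl|\tanh(O_i\operatorname{artanh}\varepsilon_i)\bigr|\le2\varepsilon_i|O_i|.$$

Given $\sigma$, the variable $X_{t,i}$ is independent of the past and of the states and actions in episode $t$. So $O_i-\varepsilon_i\sigma_iN_i$ is a sum of martingale differences, and its second moment is at most $b_i$. Hence $\mathbb E|O_i|\le\sqrt{b_i}+\varepsilon_ib_i\le2\sqrt{b_i}$. ∎

**Lemma 5.5.** A hard family of value $\Lambda$ implies $\mathsf R_T(P)\gtrsim\Lambda\sqrt T$.

*Proof.* Let $\xi=\sigma-m$, and compare the learner with $u=q^\xi$. Let $\bar X_i$ be the sum of $X_{t,i}$ over all episodes in which $E_i$ is active. The total loss of $u$ is $\frac{HT}2-\frac12\sum_i\bar X_iu(E_i)$.

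Let $N_F$ count the learner's visits to pairs in $F$. Let $D_i\le|E_i|b_i$ count its visits to pairs in $E_i$ while $E_i$ is active. The learner's expected total loss is $\frac{HT}2+\frac12\mathbb E[N_F]-\frac12\sum_i\varepsilon_i\mathbb E[\sigma_iD_i]$. Therefore

$$2\,\mathbb E[\operatorname{Reg}_T]\ge\mathbb E[N_F]+\sum_i\Bigl(\underbrace{\mathbb E[\bar X_i\,(u-q)(E_i)]}_{\text{Gain}_i}+\underbrace{q(E_i)\,\mathbb E[\bar X_i]}_{\text{Drift}_i}-\underbrace{\varepsilon_i\mathbb E[\sigma_iD_i]}_{\text{Learned}_i}\Bigr).$$

Put $g_i=\varepsilon_i|E_i|w_iT=\frac\kappa5|E_i|\sqrt{Tw_i}$. Conditioning on $\mathcal H$ and using Lemma 5.4 and (a),

$$\text{Learned}_i=\varepsilon_i\mathbb E[m_iD_i]\le100\kappa g_i,\qquad \text{Drift}_i=q(E_i)\,\varepsilon_i\mathbb E[m_i(N_i+U_i)]\ge-12\kappa g_i.$$

Next, $\mathbb E[\bar X_i\mid\mathcal H,\sigma]=(O_i+\varepsilon_iU_im_i)+\varepsilon_iU_i\xi_i$. Given $\mathcal H$, the coordinates of $\xi$ are independent and centered, with variances $1-m_i^2$. By (c), $\mathbb E[u-q\mid\mathcal H]=0$, so the bracketed term contributes nothing to $\text{Gain}_i$. Using (c) again, and then (2),

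$$\text{Gain}_i\ge\frac{\varepsilon_i|E_i|w_i}8\,\mathbb E[U_i(1-m_i^2)]\ge\frac{g_i}8\Bigl(1-\frac{\mathbb E[N_i]}{24Tw_i}-4\kappa\Bigr).$$

Summing (b) over the episodes gives $\sum_i|E_i|\,\mathbb E[N_i]/\sqrt{w_i}\le6\Lambda T+\sqrt T\,\mathbb E[N_F]$. Combining the bounds,

$$2\,\mathbb E[\operatorname{Reg}_T]\ge\mathbb E[N_F]+\frac\kappa5\Bigl(\Bigl(\frac18-\frac1{32}-113\kappa\Bigr)\Lambda\sqrt T-\frac{\mathbb E[N_F]}{192}\Bigr)\ge\frac\kappa{80}\Lambda\sqrt T.\qquad∎$$

*Proof of Theorem 5.2.* By Lemma 4.1 it suffices to prove the first inequality.

Every kernel satisfies $\mathsf R_T(P)\gtrsim H\sqrt T$. To see this, draw one fair bit per episode. Use it as the loss of action $1$ at every state, and use its complement for all other actions. The learner's expected loss is $HT/2$. By Khintchine's inequality, the better of "always action 1" and "always action 2" has expected loss $HT/2-\Omega(H\sqrt T)$. We may therefore assume $\mathsf C_0\ge300H$.

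Take $\pi$, $q$, and $J$ from Lemma 4.2(2). Let the sets $E_i$ be the singletons of $J'=\{e\in J:1/T\le q(e)\le1/25\}$, with weights $w_e=q(e)$, and let $F=\emptyset$. Pairs with $q(e)<1/T$ contribute at most $SA/\sqrt T\le H$ to $\sum_e\sqrt{q(e)}$. Pairs with $q(e)>1/25$ contribute at most $5H$. Thus

$$\Lambda\ge\mathsf C_0/2-6H\ge0.48\,\mathsf C_0.$$

Condition (a) is immediate. Condition (b) follows from Lemma 4.2(2), because $2^{3/2}\mathsf C_0\le6\Lambda$.

For (c), extend $\xi$ by zero outside $J'$, and let $q^\xi$ be the occupancy of

$$\pi^\xi(a\mid s)=\pi(a\mid s)\Bigl(1+\frac14\Bigl(\xi_{s,a}-\sum_b\pi(b\mid s)\xi_{s,b}\Bigr)\Bigr).$$

This is a policy since $|\xi_e|\le2$. For independent centered $\xi$, its distributions at different states are independent, with means $\pi(\cdot\mid s)$. A trajectory never repeats a state, so $\mathbb E[q^\xi]=q$. Moreover, $q^\xi(s)$ depends only on earlier layers. Hence for $e=(s,a)\in J'$,

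$$\mathbb E[\xi_eq^\xi(e)]=\tfrac14\,q(e)\bigl(1-\pi(a\mid s)\bigr)\mathbb E[\xi_e^2]\ge\tfrac18\,q(e)\,\mathbb E[\xi_e^2].$$

Lemma 5.5 finishes the proof. ∎

## 6 Long horizons

We now show that the gap in (1) for $H\gg A$ is real. Both constructions use *dead states*, at most one per layer. Every action at a dead state leads to the next dead state. Certain other states have one *continue* action, and their remaining *exit* actions lead to the dead state of the next layer. A trajectory therefore uses at most one exit pair. In the last layer, all actions end the episode.

### 6.1 An MDP that attains the lower bound

In the *stopping MDP*, each layer $h\ge1$ has $W$ live states and one dead state, and $s_0$ is live. At a live state, the continue action leads to a uniformly random live state of the next layer. The other $A-1$ actions exit.

**Theorem 6.1.** For all $H,A\ge2$ and $W\ge H^3$, the stopping MDP has $\mathsf C\asymp\sqrt{S(H+A)}$. Policy optimization with regularized $Q$-functions, run with two learning rates and a nonuniform initial policy, achieves

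$$\mathbb E[\operatorname{Reg}_T]\lesssim\sqrt{SAT\log(SA)}\asymp\frac{\mathsf C\sqrt{T\log(SA)}}{\sqrt{1+H/A}}.$$

When $H\gg A$, the continue pairs carry most of the root coverage. A policy can avoid one of them only by exiting, so a policy that stays alive for long sees essentially their layer averages. These averages are easy to estimate. The proof is in Appendix B.2.

### 6.2 Hardness of approximating the minimax regret

Let $G$ be a graph on $[n]$, where $n\ge64$ is a power of two. Let $\mathcal N(v)$ consist of $v$ and its neighbors, and let $\alpha=\alpha(G)$. Set

$$M=n^2,\qquad K=n^7,\qquad d=\log_2(nK)\le n,\qquad p=\frac1{3n}.$$

The two-action MDP $P_G$ consists of $M$ consecutive blocks and the dead states. A block starts with a deterministic binary tree of $d$ layers. The $nK$ pairs in the tree's last layer are called *options* and are labeled by $(v,k)\in[n]\times[K]$.

The tree is followed by parallel *chains* of $n$ states each, labeled by $(v,k)\in\{0,\dots,n\}\times[K]$. The $K$ chains with first label $v$ form *group* $v$. Option $(v,k)$ moves to the first state of a chain as follows.

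- With probability $p$, it makes a *direct* move to chain $(v,k)$.
- For each $v'\in[n]$, with probability $p\,\mathbf 1\{v'\in\mathcal N(v)\}+p/n$, it makes a *shared* move to a uniformly random chain of group $v'$.
- With the remaining probability, it makes a shared move to a uniformly random chain of group $0$.

Each chain state has a continue action and an exit action. Continuing at the end of a chain leads to the root of the next block. The horizon is $H=M(d+n)\le2n^3$, and $n^{11}\le S\lesssim n^{11}$.

The shared moves play the role of side observations. They reveal individual chains of neighboring groups, but they affect an option's value only through group averages.

**Theorem 6.2.** For every such graph and every $T\ge n^{12}$,

$$n^6\sqrt{\alpha T}\lesssim\mathsf R_T(P_G)\lesssim n^6\sqrt{\alpha T}\,\log T.$$

*Proof of the lower bound.* Let $\mathcal I$ be an independent set of size $\alpha$. For each block $r$ and each $(v,k)\in\mathcal I\times[K]$, let $E_{r,v,k}$ be the set of $n$ continue pairs of that chain, with weight $w=p/(\alpha K)$. Let $F$ be the set of all options with $v\notin\mathcal I$. Then

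$$\Lambda=M\alpha Kn\sqrt w=n^6\sqrt{\alpha/3},\qquad n^2/w\le3n^{11}\le T.$$

In particular, $w\in[1/T,1/25]$.

Let $q^\xi$ never exit, and in block $r$ let it choose option $(v,k)\in\mathcal I\times[K]$ with probability

$$\frac1{\alpha K}\Bigl(1+\frac14\Bigl(\xi_{r,v,k}-\frac1K\sum_{k'}\xi_{r,v,k'}\Bigr)\Bigr).$$

Put $q=q^0$. The map $\xi\mapsto q^\xi$ is affine, and the probabilities of the shared moves do not depend on $\xi$. For independent centered $\xi$, this gives $\mathbb E[q^\xi]=q$ and $\mathbb E[\xi_iq^\xi(E_i)]=\frac14(1-\frac1K)\,nw\,\mathbb E[\xi_i^2]$. So (c) holds.

Since $\mathcal I$ is independent, an option outside $F$ enters the groups in $\mathcal I$ with probability $2p+\alpha p/n\le3p$. Under $q$ this mass is spread evenly over $\alpha K$ chains, which gives (a). For any policy $\pi$, the left side of (b) is at most

$$\frac n{\sqrt w}\bigl(3pM+q^\pi(F)\bigr)\le3\Lambda+\sqrt T\,q^\pi(F).$$

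Lemma 5.5 now applies. ∎

The upper bound is proved in Appendix B.3, again with regularized $Q$-functions.

**Corollary 6.3.** Fix $\varepsilon\in(0,1/6)$. Given a two-action kernel $P$ with rational entries, it is NP-hard to approximate $\mathsf R_T(P)$ at $T=(SA)^2$ within a factor $H^{1/6-\varepsilon}$. This holds even when $S$ is polynomial in $H$.

*Proof.* For every $\varepsilon'>0$, approximating the independence number of an $n$-vertex graph within $n^{1-\varepsilon'}$ is NP-hard (Zuckerman, 2007, applied to the complement graph). Adding vertices adjacent to all others makes $n$ a power of two without changing $\alpha$. The kernel $P_G$ can be built in polynomial time. By Theorem 6.2, squaring an $H^{1/6-\varepsilon}$-approximation of $\mathsf R_T(P_G)$ determines $\alpha$ within a factor $O(H^{1/3-2\varepsilon}\log^2n)=O(n^{1-6\varepsilon}\log^2n)$. ∎

## 7 Conclusion

When $H\lesssim A$, one concave program gives the minimax regret of every known tabular MDP up to a factor $\sqrt{\log(SA)}$. For longer horizons, that program can overestimate the regret by $\sqrt{1+H/A}$ and by no more. Unless P = NP, no efficiently computable quantity is accurate up to logarithmic factors for all horizons.

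Two questions remain open. Our lower bounds use an adaptive adversary, as the model of Li and Tsuchiya (2026a) allows, and we do not prove them for oblivious adversaries. Also, for two actions we place the exponent of $H$ in the best polynomial-time approximation factor only between $1/6$ and $1/2$.

## A Proofs deferred from Section 5

All our upper bounds use the estimator $\hat\ell_t$ and the error vector $Y=\sum_t(\hat\ell_t-\ell_t)$ of Appendix C. Let $u$ be the occupancy of a best deterministic policy in hindsight. Then

$$\operatorname{Reg}_T=\underbrace{\sum_t\langle q_t,\ell_t-\hat\ell_t\rangle}_{\text{Bias}_1}+\underbrace{\sum_t\langle q_t-u,\hat\ell_t\rangle}_{\text{Reg}}+\underbrace{\langle u,Y\rangle}_{\text{Bias}_2}.\tag{3}$$

*Proof of Theorem 5.3.* Let $\iota=\log(SA)$ and $\gamma_e=\sqrt{\iota\,q^\circ(e)/T}$. By Lemma 4.2(1),

$$T\sum_e\gamma_e=\mathsf C\sqrt{\iota T},\qquad \sum_e\frac{x(e)}{\gamma_e}\le\mathsf C\sqrt{T/\iota}\quad\text{for all }x\in\Omega.\tag{4}$$

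For each pair, choose an occupancy that maximizes its coordinate, and let $q_1$ be the average of these $SA$ points. Then $u\le SA\,q_1$. Run mirror descent, $q_{t+1}=\arg\min_{x\in\Omega}\{\langle x,\hat\ell_t\rangle+\mathcal D(x,q_t)\}$, with

$$\mathcal D(x,y)=\sum_e\frac1{\gamma_e}\Bigl(x(e)\log\frac{x(e)}{y(e)}-x(e)+y(e)\Bigr).$$

The three-point inequality bounds $\langle q_t-u,\hat\ell_t\rangle-\mathcal D(u,q_t)+\mathcal D(u,q_{t+1})$ by

$$\max_{x\ge0}\{\langle q_t-x,\hat\ell_t\rangle-\mathcal D(x,q_t)\}=\sum_e\frac{q_t(e)}{\gamma_e}\Bigl(\gamma_e\hat\ell_t(e)-1+\mathrm e^{-\gamma_e\hat\ell_t(e)}\Bigr)\le\frac12\sum_e\gamma_eq_t(e)\hat\ell_t(e)^2.$$

By (4), $\mathcal D(u,q_1)\le(\iota+1)\mathsf C\sqrt{T/\iota}$. By Lemma C.1(1), the expected sum of the quadratic terms and $\mathbb E[\text{Bias}_1]$ are each at most $\mathsf C\sqrt{\iota T}$. By Lemma C.1(3) and (4), $\mathbb E[\text{Bias}_2]\le\log(5SA)\,\mathsf C\sqrt{T/\iota}$. Substituting into (3) proves the theorem. ∎

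## B Proofs deferred from Section 6

### B.1 Regularized $Q$-functions with state-dependent learning rates

We use the update of Li and Tsuchiya (2026a), with learning rate $\eta_s$ at state $s$:

$$\hat Q_t(e)=\hat\ell_t(e)+\sum_{s'}P(s'\mid e)\hat V_t(s'),\qquad \hat V_t(s)=-\frac1{\eta_s}\log\sum_a\pi_t(a\mid s)\,\mathrm e^{-\eta_s\hat Q_t(s,a)},$$

$$\pi_{t+1}(a\mid s)=\pi_t(a\mid s)\,\mathrm e^{-\eta_s(\hat Q_t(s,a)-\hat V_t(s))}.$$

A *piece* is a set of states with a distinguished root such that each of its other states is entered from exactly one pair of the MDP. That pair must belong to the piece and lead to the state with probability one. A pair of the piece is a *leaf* if it leads outside the piece. Single states are pieces.

Partition the states into pieces $\mathcal T$. Suppose that $\mathcal T$ spans $d_{\mathcal T}$ layers and has a common learning rate $\eta_{\mathcal T}$. Let $Z_t(e)=\sum_{s'}P(s'\mid e)V^{\pi_t}(s';\hat\ell_t)$ be the estimated loss that follows $e$. The next lemma applies the penalty–stability argument of Li and Tsuchiya to each piece.

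**Lemma B.1.** For every $u\in\Omega$,

$$\text{Reg}\le\underbrace{\sum_{s,a}\frac{u(s,a)}{\eta_s}\log\frac1{\pi_1(a\mid s)}}_{\text{Penalty}}+\underbrace{\sum_{t,\mathcal T}\eta_{\mathcal T}d_{\mathcal T}\sum_{e\text{ in }\mathcal T}q_t(e)\hat\ell_t(e)^2}_{\text{Stability}_1}+\underbrace{\sum_{t,\mathcal T}\eta_{\mathcal T}\sum_{e\text{ leaf of }\mathcal T}q_t(e)Z_t(e)^2}_{\text{Stability}_2}.$$

*Proof.* Flow conservation gives, for every $x\in\Omega$,

$$\langle x,\hat\ell_t\rangle-\hat V_t(s_0)=\sum_{s,a}x(s,a)\bigl(\hat Q_t(s,a)-\hat V_t(s)\bigr).\tag{5}$$

Take $x=u$ and substitute $\hat V_t-\hat Q_t=\eta_s^{-1}\log(\pi_{t+1}/\pi_t)$. Summing over $t$ shows that $\sum_t(\hat V_t(s_0)-\langle u,\hat\ell_t\rangle)\le\text{Penalty}$.

Now take $x=q_t$, and fix a piece with root $s$ and rate $\eta$. For a leaf $e$, let $\zeta(e)\ge0$ be the sum of $\hat\ell_t$ along the path from $s$ through $e$, plus $\sum_{s'}P(s'\mid e)\hat V_t(s')$. The numbers $\theta(e)=q_t(e)/q_t(s)$ form a distribution on the leaves. Transitions within the piece are deterministic, so $\mathrm e^{-\eta\hat V_t(s)}=\sum_e\theta(e)\mathrm e^{-\eta\zeta(e)}$. The terms of (5) in this piece telescope to

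$$q_t(s)\Bigl(\sum_e\theta(e)\zeta(e)+\frac1\eta\log\sum_e\theta(e)\mathrm e^{-\eta\zeta(e)}\Bigr)\le\frac\eta2\sum_eq_t(e)\zeta(e)^2,$$

where we used $\log y\le y-1$ and $\mathrm e^{-y}\le1-y+y^2/2$ for $y\ge0$. By Jensen's inequality and backward induction, $0\le\hat V_t\le V^{\pi_t}(\cdot\,;\hat\ell_t)$. Hence $\zeta(e)^2\le2d_{\mathcal T}\sum_{e'\text{ on the path}}\hat\ell_t(e')^2+2Z_t(e)^2$. Finally, the leaves whose path contains $e'$ have total occupancy $q_t(e')$. ∎

In both applications, $\pi_1$ exits with probability $1/(2H)$ at each state that has exit actions, splitting this probability evenly among them. Elsewhere it is uniform. States with exit actions get a rate $\eta$, and dead states get the rate $H\eta$. A trajectory exits at most once, so these two kinds of states contribute at most

$$\frac{1+\log(2HA)+\log A}{\eta}\tag{6}$$

to Penalty.

### B.2 Proof of Theorem 6.1

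Here $S\asymp HW\ge H^4$. Under $\pi_1$, every live state has occupancy at least $1/(2W)$. Hence

$$\mathsf C\ge\tfrac12(H-1)\sqrt W\Bigl(1+\sqrt{(A-1)/H}\Bigr)\gtrsim\sqrt{S(H+A)}.$$

Applying Cauchy–Schwarz separately to the continue, exit, and dead pairs gives $\mathsf C\le\sqrt{HS}+\sqrt{SA}+H\sqrt A\lesssim\sqrt{S(H+A)}$.

For the algorithm, let every state be its own piece, and set $\gamma_{(s,a)}=\eta_s$. Penalty is bounded by (6). By Lemma C.1(1),

$$\mathbb E[\text{Bias}_1+\text{Stability}_1]\le2\eta T(SA+H^2A).$$

We have $Z_t(e)=\langle z,\hat\ell_t\rangle$, where $z$ is the conditional occupancy after $e$. Within one layer, $z$ takes at most two values, according to whether $e$ is a continue pair. If the pairs sharing a value $z$ have total occupancy $\mu$, then $\mu z\le q_t$. Lemma C.1(2) therefore gives $\mathbb E[\text{Stability}_2]\le4\eta TH^4$.

For $\text{Bias}_2$ we use Lemma C.1(3). The exit pairs, the dead pairs, and the continue pair at $s_0$ contribute at most $3\Xi/\eta$. The continue pairs of layer $h\ge1$ form a bundle. On it, $u$ vanishes on some subset $J_h$ and equals $f_h/W$ elsewhere, where $f_h$ is the probability of being alive in layer $h$. The probability of exiting in layer $h$ is $f_h|J_h|/W$, and these probabilities sum to at most one. The bundles thus contribute at most

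$$\sum_h\frac{f_h}W\cdot\frac{\Xi+|J_h|\log W}\eta\le\frac{\Xi+\log W}\eta.$$

Altogether, $\mathbb E[\operatorname{Reg}_T]\lesssim\log(SA)/\eta+\eta SAT$. Choosing $\eta=\sqrt{\log(SA)/(SAT)}$ completes the proof. ∎

### B.3 Proof of the upper bound in Theorem 6.2

**The algorithm.** We plan in an auxiliary MDP in which direct moves and shared moves lead to separate copies of the chains. Both copies of a pair have the loss of the original. Adding the occupancies of the copies maps each auxiliary occupancy $q_t$ to an occupancy of $P_G$ with the same loss. The learner plays a Markov policy of $P_G$ with that occupancy.

For an auxiliary pair $e$, let $I_t(e)$ indicate that its original is visited. The mean $o_t(e)$ of this indicator is the total occupancy of the copies, so Appendix C applies. A deterministic policy of $P_G$ lifts to a deterministic auxiliary policy with the same loss. It therefore suffices to bound (3) in the auxiliary MDP.

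The pieces are the trees, the chain copies, and the individual dead states. Let $\eta=1/(n^6\sqrt{\alpha T})$, and use the following parameters.

| Pairs | Learning rate | $\gamma_e$ | Number of pairs | Total occupancy |
|---|---|---|---|---|
| tree | $M\eta$ | $Md\eta$ | $\le2n^{10}$ | $\le Md$ |
| direct continue | $\eta$ | $M\eta$ | $n^{11}$ | $\le M$ |
| shared continue | $\eta$ | $n\eta$ | $\le2n^{11}$ | $\le H$ |
| exit | $\eta$ | $\eta$ | $\le3n^{11}$ | $\le1$ |
| dead | $H\eta$ | $H\eta$ | $\le2H$ | $\le H$ |

**Side observations.** Let $\Sigma_t$ be the sum of $\rho_t(e)=q_t(e)/(o_t(e)+\gamma_e)$ over all direct continue pairs. We claim that

$$\Sigma_t\lesssim n^{10}(\alpha+\log T).\tag{7}$$

Fix $t$, and let $\mu_r$ be the occupancy of the root of block $r$. Call a chain outside group $0$ *good* if a trajectory entering its shared copy avoids exiting there with probability at least $1/2$. Call it *bad* otherwise.

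In block $r$, let $x_{v,k}>0$ be the conditional probability of option $(v,k)$. Put $x_v=\sum_kx_{v,k}$ and $y_v=\sum_{v'\in\mathcal N(v)}x_{v'}$. A direct continue pair $e$ of a good chain $(v,k)$ has $q_t(e)\le\mu_rpx_{v,k}$ and $o_t(e)\ge\mu_rpy_v/(2K)$. So the good chains of this block contribute at most $2nK\sum_vx_v/y_v$.

We have $\sum_vx_v/y_v\le\alpha$ (Mannor and Shamir, 2011). Indeed, repeatedly pick a remaining vertex $v$ with the smallest $y_v$, and remove the remaining vertices of $\mathcal N(v)$. Each step removes terms summing to at most one, and the picked vertices are independent. The good chains of all blocks thus contribute at most $2n^{10}\alpha$.

Let $\beta_r\le n^8$ be the number of bad chains in block $r$. Every option enters the shared copy of each such chain with probability at least $p/(nK)$. Hence

$$\mu_{r+1}\le\mu_r\exp\bigl(-\beta_r/(6n^9)\bigr).$$

The blocks with $\mu_r>\eta$ form an initial segment. Treating its last block separately, this segment has at most $6n^9\log(1/\eta)+n^8$ bad chains, and each contributes at most $n$. In the remaining blocks, the direct continue pairs have total occupancy at most $M\eta$. Since $\gamma_e=M\eta$, they contribute at most $1$. As $\log(1/\eta)\lesssim\log T$, this proves (7).

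**Penalty, $\text{Bias}_1$, and $\text{Stability}_1$.** The trees add at most $d/\eta$ to (6), so $\text{Penalty}\lesssim\log(n)/\eta$. Lemma C.1(1) and the table give

$$\mathbb E[\text{Bias}_1+\text{Stability}_1]\lesssim\eta\sum_t\bigl(dn^{12}+M\,\mathbb E[\Sigma_t]\bigr)\lesssim\eta Tn^{12}(\alpha+\log T).$$

**$\text{Stability}_2$.** Call the tree roots and the dead states *junctions*. There are at most $2H$ of them. By Lemma C.1(2), each junction $s$ satisfies $q_t(s)\,\mathbb E_t[V^{\pi_t}(s;\hat\ell_t)^2]\le2H^2$. For each leaf $e$, write

$$Z_t(e)=\langle z_e,\hat\ell_t\rangle+\sum_s\nu_e(s)V^{\pi_t}(s;\hat\ell_t),$$

where $\nu_e(s)$ is the probability that $s$ is the first junction after $e$. If $e$ is an option, then $z_e$ is the conditional occupancy, given $e$, of the chain pairs in its block. For all other leaves, $z_e=0$. We bound the two summands separately, losing a factor of two.

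The sum of $q_t(e)\nu_e(s)$ over all options is at most $q_t(s)$, and so is its sum over all other leaves. By Jensen's inequality, the second summand therefore costs at most $H\eta\cdot2\cdot2H\cdot2H^2\lesssim\eta n^{12}$ per episode in expectation.

For the first summand, $\sum_eq_t(e)z_e(e')=q_t(e')$ for every chain pair $e'$. Lemma C.1(2) then gives

$$\sum_eq_t(e)\,\mathbb E_t[\langle z_e,\hat\ell_t\rangle^2]\le2n\sum_{e'}\rho_t(e')\max_ez_e(e').$$

We bound the maximum according to the type of $e'$.

- For a direct continue pair, it is at most $p$.
- Over the exit pairs of one direct copy, the maxima sum to at most $p$, because only one option reaches that copy. There are $n^{10}$ direct copies.
- For a pair in a shared copy, it is at most $1/K$. There are at most $4n^{11}$ such pairs.

The right side is therefore at most $2n(p\Sigma_t+pn^{10}+4n^4)\lesssim\Sigma_t+n^{10}$. Options have learning rate $M\eta$, so (7) yields

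$$\mathbb E[\text{Stability}_2]\lesssim\eta Tn^{12}(\alpha+\log T).$$

**$\text{Bias}_2$.** By Lemma C.1(3) and the last column of the table, all pairs other than the shared continue pairs contribute at most $4\Xi/\eta$.

The $K$ shared continue pairs of one group in one layer form a bundle $B$. On it, $u$ vanishes on some subset $J_B$ and equals $f_B/K$ elsewhere. Here $f_B$ is the probability of a shared move to that group in that block, so $\sum_Bf_B\le H$. Also $\sum_Bf_B|J_B|/K\le n$, because a trajectory exits at most once and that exit is counted in at most $n$ layers. The bundles thus contribute at most

$$\frac{H\Xi/K+n\log K}{n\eta}.$$

Hence $\mathbb E[\text{Bias}_2]\lesssim\log(n)/\eta$.

Substituting all the bounds into (3),

$$\mathbb E[\operatorname{Reg}_T]\lesssim\frac{\log n}\eta+\eta Tn^{12}(\alpha+\log T)\lesssim n^6\sqrt{\alpha T}\,\log T.\qquad∎$$

## C Concentration inequalities

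Consider a layered MDP with $N$ pairs, in which the learner sees $\ell_t(e)$ when an indicator $I_t(e)$ equals one. Assume that $o_t(e)=\mathbb E_t[I_t(e)]\ge q_t(e)>0$, and that at most two indicators per layer equal one. Ordinary bandit feedback is the case $o_t=q_t$. For constants $\gamma_e>0$, define

$$\hat\ell_t(e)=\frac{I_t(e)\ell_t(e)}{o_t(e)+\gamma_e},\qquad \rho_t(e)=\frac{q_t(e)}{o_t(e)+\gamma_e}\le1,\qquad Y=\sum_t(\hat\ell_t-\ell_t).$$

A *bundle* is a set $B$ of pairs that share a value $\gamma_B$ and of which at most one is observed in any episode. Fix a family of disjoint bundles.

**Lemma C.1.**

1. We have $\mathbb E_t[\langle q_t,\ell_t-\hat\ell_t\rangle]\le\sum_e\gamma_e\rho_t(e)$ and $q_t(e)\,\mathbb E_t[\hat\ell_t(e)^2]\le1$.
2. If $z\ge0$ is determined before episode $t$ and supported on $k$ layers, then
$$\mathbb E_t[\langle z,\hat\ell_t\rangle^2]\le2k\sum_e\frac{z(e)^2}{o_t(e)+\gamma_e}.$$
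If also $\sum_ez(e)\le H$ and $\mu z\le q_t$ for some $\mu\ge0$, then $\mu\,\mathbb E_t[\langle z,\hat\ell_t\rangle^2]\le2H^2$.
3. There is a random variable $\Xi\ge0$ with $\mathbb E[\Xi]\le\log(5N)$ such that, for all pairs $e$, bundles $B$, and subsets $J\subseteq B$,
$$\gamma_eY(e)\le\Xi,\qquad \gamma_BY(B\setminus J)\le\Xi+|J|\log|B|.$$

*Proof.* Part 1 follows from $\ell_t(e)-\mathbb E_t[\hat\ell_t(e)]\le\gamma_e/(o_t(e)+\gamma_e)$ and $\mathbb E_t[\hat\ell_t(e)^2]\le1/(o_t(e)+\gamma_e)$.

For part 2, apply Cauchy–Schwarz to the at most $2k$ nonzero terms of $\langle z,\hat\ell_t\rangle$. The second claim then follows from $\mu z(e)\le o_t(e)$.

For part 3 we use the implicit exploration argument of Neu (2015). Since $y/(1+y)\le\log(1+y)$ for $y\ge0$,

$$\gamma_e\hat\ell_t(e)\le\log\Bigl(1+\frac{\gamma_eI_t(e)\ell_t(e)}{o_t(e)}\Bigr).$$

Let $E$ be a single pair or a subset of a bundle, with common value $\gamma$. At most one indicator in $E$ is nonzero, so

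$$\mathbb E_t\bigl[\mathrm e^{\gamma\hat\ell_t(E)}\bigr]\le1+\gamma\ell_t(E)\le\mathrm e^{\gamma\ell_t(E)}.$$

Iterating over $t$ gives $\mathbb E[\mathrm e^{\gamma Y(E)}]\le1$. Now set

$$\Xi=\log\Bigl(1+\sum_e\mathrm e^{\gamma_eY(e)}+\sum_B\sum_{J\subseteq B}|B|^{-|J|}\,\mathrm e^{\gamma_BY(B\setminus J)}\Bigr).$$

Both inequalities hold by construction. Since $\sum_{J\subseteq B}|B|^{-|J|}=(1+1/|B|)^{|B|}\le\mathrm e$, Jensen's inequality gives $\mathbb E[\Xi]\le\log(1+N+\mathrm eN)\le\log(5N)$. ∎
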